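# A Short Proof of the Large Deviation Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puhalskii and Spokoiny proved that the large deviation principle for a sequence of statistical experiments yields an asymptotic lower bound on minimax risks. We give a short, self-contained proof of their theorem under the original hypotheses, including both explicit forms of the bound.

The inequality follows by choosing finitely many parameter values and applying the large deviation lower bound to one open set. The explicit forms follow from a version of Varadhan's lemma, which we prove. No projective limit, contraction principle or minimax lemma is used.

**Contents:** 1 Introduction. 2 Large Deviation Limits of Experiments. 3 The Minimax Theorem. A Appendix.

## 1 Introduction

Tests and estimators have been compared by the exponential rates of their error probabilities since Chernoff, 1952 and Bahadur, 1960. Puhalskii and Spokoiny, 1996 built a general theory of such comparisons, modelled on the limits of experiments of Le Cam, 1972. Their main result, Theorem 3.1, bounds the minimax risk from below whenever the experiments obey a large deviation principle (LDP). We call their paper PS and refer throughout to its 1996 version.

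The proof in PS, the only one we know in this generality, has several layers. The limits of the finite subexperiments are shown to be consistent (Lemmas 2.3 and 2.4) and are extended to the whole parameter set (Lemma 2.5 and Appendix A.1). The bound for a finite subexperiment uses the lower semicontinuity of a value function, and a minimax lemma (Lemma A.3) removes the finiteness. The explicit forms rest on Lemmas 2.1 and 2.6, the first of which uses an extended contraction principle and the theorem of Dawson and Gärtner, 1987.

We show that most of this can be left out. We regard the limit of the experiments as a set $K$ of likelihood vectors, and the bound as the supremum over $K$ of a function $w$. It is then enough to work at one point $x\in K$. For $0<c<w(x)$, compactness gives a finite set $\Lambda$ of parameters such that $w$ lies above the function
$$h(u)=c\min_{\theta\in\Lambda}u_\theta/x_\theta .$$
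This function is continuous and homogeneous, involves finitely many coordinates, and equals $c$ at $x$. It yields the inequality at once, and it also serves to compare the different forms of the bound.

The ingredients have a history. Bounding a risk by the integral of a minimum of likelihoods is the two-point method of Le Cam, 1973. The closest argument we know is that of Park and Lee, 2026, for i.i.d. observations with finitely many parameters and decisions. They reach such minima through the bottleneck theorem of Edmonds and Fulkerson, 1970. Minorants of the form $h$ are standard in abstract convexity, see Rubinov, 2000. Passing to finitely many parameters by compactness is classical, see Pollard, 2000, Section 3, and also underlies Lemma A.3 of PS. From PS we take the use of homogeneous functions to change the dominating measure, and the test function (2.6). Our contribution is the pointwise argument, which makes the consistency and extension theory unnecessary.

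Section 2 gives the definitions and two lemmas. Section 3 proves the theorem. The inequality uses only the definitions, so its proof can be read directly after Subsection 2.2. The appendix, on which nothing else depends, recovers the extension lemma of PS in a few lines. The attainability of the bound is a separate theorem of PS, with further hypotheses, and is not discussed here.

## 2 Large Deviation Limits of Experiments

Let $\mathcal E_n=(\Omega_n,\mathcal F_n;P_{n,\theta},\theta\in\Theta)$, $n\ge1$, be experiments with an arbitrary parameter set $\Theta$. The letter $\Lambda$ stands for a nonempty finite subset of $\Theta$, and $x_\Lambda$ for the restriction of $x\in R_+^\Theta$ to $\Lambda$. We write $\|\cdot\|$ for the supremum norm, and $S_\Lambda$, $S_\Theta$ for the sets of vectors of norm one in $R_+^\Lambda$, $R_+^\Theta$. Product spaces carry the product topology. We abbreviate $(E\xi)^{1/n}$ to $E^{1/n}\xi$, and likewise for probabilities.

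A *deviability* on a Hausdorff space is a function $V\ge0$ with supremum $1$ whose level sets $\{V\ge a\}$, $a>0$, are compact. Random elements $Y_n$ obey the *LDP with deviability $V$* under probability measures $Q_n$ if
$$\liminf_n Q_n^{1/n}(Y_n\in G)\ge\sup_G V,\qquad \limsup_n Q_n^{1/n}(Y_n\in F)\le\sup_F V$$
for all open $G$ and closed $F$. The usual rate function is $-\log V$.

### 2.1 Dominated experiments

Suppose that a probability measure $P_n$, with expectation $E_n$, dominates $\mathcal E_n$. Put $Z_{n,\theta}=(dP_{n,\theta}/dP_n)^{1/n}$, and let $Z_{n,\Lambda}$, $Z_{n,\Theta}$ be the corresponding vectors. PS use the following conditions.

**(U)** For each $\theta$, $\ \lim_{H\to\infty}\limsup_n E_n^{1/n}Z_{n,\theta}^n1(Z_{n,\theta}>H)=0$.

**(Y)** There are statistics $Y_n$ with values in a Hausdorff space $\mathcal Y$, and functions $\mathfrak z_\theta,\mathfrak z_{\theta,\delta}:\mathcal Y\to R_+$, such that, for all $\theta\in\Theta$ and $\delta,\varepsilon,a>0$:

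- (Y.1) under $P_n$, the $Y_n$ obey the LDP with a deviability $V$;
- (Y.2) $\mathfrak z_{\theta,\delta}$ is Borel, and is continuous at every point where $V>0$;
- (Y.3) $\lim_{\delta\to0}\limsup_nP_n^{1/n}(|Z_{n,\theta}-\mathfrak z_{\theta,\delta}(Y_n)|>\varepsilon)=0$;
- (Y.4) $\mathfrak z_{\theta,\delta}\to\mathfrak z_\theta$ uniformly on $\{V\ge a\}$ as $\delta\to0$.

The *dominated LDP* means that (U) holds and that $Z_{n,\Theta}$ obeys the LDP under $P_n$, with a deviability $V_\Theta$. In PS the space $\mathcal Y$ is metric. We allow Hausdorff spaces so that the dominated LDP is a special case of (Y) and (U): take $Y_n=Z_{n,\Theta}$ and $\mathfrak z_{\theta,\delta}(z)=\mathfrak z_\theta(z)=z_\theta$.

Under (Y), we write $\mathfrak z_\Theta=(\mathfrak z_\theta)_{\theta\in\Theta}$ and set
$$L=\{V(y)\,\mathfrak z_\Theta(y):y\in\mathcal Y\}\subset R_+^\Theta .$$

### 2.2 General experiments

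Let $P_{n,\Lambda}=|\Lambda|^{-1}\sum_{\theta\in\Lambda}P_{n,\theta}$, with expectation $E_{n,\Lambda}$. Let $\mathbf Z_{n,\Lambda}$ be the vector with coordinates $\mathbf Z_{n,\theta;\Lambda}=(dP_{n,\theta}/dP_{n,\Lambda})^{1/n}$, $\theta\in\Lambda$. The experiments *obey the LDP* if, for every $\Lambda$, these vectors obey the LDP under $P_{n,\Lambda}$ with some deviability $\mathbf V_\Lambda$.

The $n$th powers of the coordinates add up to $|\Lambda|$, so
$$1\le\|\mathbf Z_{n,\Lambda}\|\le|\Lambda|^{1/n}\qquad P_{n,\Lambda}\text{-a.s.}\tag{2.1}$$
A point outside $S_\Lambda$ therefore has a neighbourhood of probability zero for all large $n$. Hence $\mathbf V_\Lambda$ vanishes outside $S_\Lambda$.

The theorem is stated in terms of the function given by formula (A.2) of PS:
$$\mathbf V_\Theta(z)=\inf_{\Lambda:\,z_\Lambda\ne0}\frac{\mathbf V_\Lambda(z_\Lambda/\|z_\Lambda\|)}{\|z_\Lambda\|}\quad\text{for }z\in S_\Theta,\qquad \mathbf V_\Theta(z)=0\quad\text{otherwise}.\tag{2.2}$$
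We work instead with the sets
$$K_\Lambda=\{tu:u\in S_\Lambda,\ 0\le t\le\mathbf V_\Lambda(u)\},\qquad K=\{x\in R_+^\Theta:x_\Lambda\in K_\Lambda\text{ for all }\Lambda\}.$$
For $z\in S_\Theta$ and $t\ge0$, definition (2.2) says that $t\le\mathbf V_\Theta(z)$ exactly when $tz_\Lambda\in K_\Lambda$ for all $\Lambda$. As $K\subset[0,1]^\Theta$, this gives
$$K=\{tz:z\in S_\Theta,\ 0\le t\le\mathbf V_\Theta(z)\}.\tag{2.3}$$

### 2.3 Limits of moments

This subsection is needed only for the explicit forms of the bound. The first lemma is that of Varadhan, 1966, with the usual covering proof. We weaken its continuity assumption to fit condition (Y).

**Lemma 2.1** *Let $Y_n$ obey the LDP on a Hausdorff space $\mathcal Y$, with deviability $V$, under measures $Q_n$ with expectation $E$. Let random variables $\xi_n\ge0$ and a function $f:\mathcal Y\to R_+$ satisfy:*

*(a) whenever $V(y)>0$ and $\varepsilon>0$, there is an open set $G\ni y$ with*
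$$\limsup_nQ_n^{1/n}(Y_n\in G,\ |\xi_n-f(y)|>\varepsilon)\le\varepsilon;$$

*(b) $\tau(H):=\limsup_nE^{1/n}\xi_n^n1(\xi_n>H)\to0$ as $H\to\infty$.*

*Then $E^{1/n}\xi_n^n\to s:=\sup_yf(y)V(y)$.*

**Proof** Let $0<\varepsilon<V(y)$. By (a) and the LDP, $\liminf_nQ_n^{1/n}(|\xi_n-f(y)|\le\varepsilon)\ge V(y)-\varepsilon$. Thus
$$\liminf_nE^{1/n}\xi_n^n\ge(f(y)-\varepsilon)^+(V(y)-\varepsilon),$$
and the lower limit is at least $s$.

Now fix $H,\varepsilon>0$. For each $y$ with $V(y)\ge\varepsilon$, take $G$ as in (a), and shrink it until its closure misses the compact set $\{V\ge V(y)+\varepsilon\}$. Finitely many of these sets, $G_i\ni y_i$, cover $\{V\ge\varepsilon\}$. The event $\{\xi_n\le H\}$ is covered by the events
$$\{Y_n\notin\textstyle\bigcup_iG_i\},\qquad\{Y_n\in G_i,\ \xi_n>f(y_i)+\varepsilon\},\qquad\{Y_n\in G_i,\ \xi_n\le f(y_i)+\varepsilon\}.$$
For an event $A$ of the first two kinds, $\limsup_nE^{1/n}(\xi_n\wedge H)^n1_A\le H\varepsilon$. For the third kind, this upper limit is at most
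$$\big((f(y_i)+\varepsilon)\wedge H\big)\,(V(y_i)+\varepsilon)\le s+\varepsilon+H\varepsilon .$$
The exponential rate of a finite sum is that of its largest term, so
$$\limsup_nE^{1/n}\xi_n^n\le\max\{s+\varepsilon+H\varepsilon,\ \tau(H)\}.$$
Let $\varepsilon\to0$ and then $H\to\infty$. □

Let $\mathcal H_\Lambda$ consist of the continuous functions $h:R_+^\Lambda\to R_+$ with $h(tu)=th(u)$ for $t\ge0$. For $h\in\mathcal H_\Lambda$ put
$$M_n(h)=E_{n,\Lambda}^{1/n}h^n(\mathbf Z_{n,\Lambda}),$$
and write $M(h)$ for the limit of $M_n(h)$ when it exists. By homogeneity and the chain rule for densities, $M_n(h)$ is unchanged if $P_{n,\Lambda}$ is replaced, both in the expectation and in the densities, by any probability measure dominating it.

**Lemma 2.2** *If the experiments obey the LDP, then $M(h)$ exists for all $h\in\mathcal H_\Lambda$, and*
$$M(h)=\sup_{K_\Lambda}h,\qquad K_\Lambda=\{v\in R_+^\Lambda:h(v)\le M(h)\text{ for all }h\in\mathcal H_\Lambda\}.\tag{2.4}$$
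*If (Y) and (U) hold, then $M(h)$ exists for all $h\in\mathcal H_\Lambda$, and*
$$M(h)=\sup_{x\in L}h(x_\Lambda).\tag{2.5}$$

**Proof** Apply Lemma 2.1 with $Y_n=\mathbf Z_{n,\Lambda}$, $\xi_n=h(Y_n)$ and $f=h$. Continuity gives (a), and (2.1) gives (b). This proves the first equality in (2.4) and the inclusion $\subset$ in the second.

If $v\notin K_\Lambda$, put $u=v/\|v\|$ and choose $s$ with $\mathbf V_\Lambda(u)<s<\|v\|$. For large $k$ we have $\mathbf V_\Lambda<s$ within distance $1/k$ of $u$. The function
$$h_{u,k}(x)=\Big(\|x\|-k\,\big\|x-\|x\|u\big\|\Big)^+\tag{2.6}$$
belongs to $\mathcal H_\Lambda$ and equals $(1-k\|x-u\|)^+$ on $S_\Lambda$. Hence $M(h_{u,k})\le s<\|v\|=h_{u,k}(v)$, which completes (2.4).

For (2.5), use $P_n$ as the dominating measure, and apply Lemma 2.1 with $\xi_n=h(Z_{n,\Lambda})$ and $f=h\circ\mathfrak z_\Lambda$. For some $C>0$ we have $h\le C\|\cdot\|$, so
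$$\xi_n^n1(\xi_n>H)\le C^n\sum_{\theta\in\Lambda}Z_{n,\theta}^n1(Z_{n,\theta}>H/C),$$
and (U) gives (b).

To check (a), let $V(y)>0$ and $\varepsilon>0$. Choose $\eta>0$ such that $|h(v)-f(y)|\le\varepsilon$ whenever $\|v-\mathfrak z_\Lambda(y)\|\le3\eta$. Write $\mathfrak z_{\Lambda,\delta}=(\mathfrak z_{\theta,\delta})_{\theta\in\Lambda}$. By (Y.3) and (Y.4), some $\delta$ satisfies
$$\limsup_nP_n^{1/n}\big(\|Z_{n,\Lambda}-\mathfrak z_{\Lambda,\delta}(Y_n)\|>\eta\big)\le\varepsilon,\qquad\|\mathfrak z_{\Lambda,\delta}(y)-\mathfrak z_\Lambda(y)\|\le\eta .$$
By (Y.2), $\|\mathfrak z_{\Lambda,\delta}-\mathfrak z_{\Lambda,\delta}(y)\|\le\eta$ on some open set $G\ni y$. The triangle inequality gives (a) for this $G$. □

## 3 The Minimax Theorem

The decision space $\mathcal D$ is a nonempty Hausdorff space, and a decision is a Borel measurable map $\rho_n:\Omega_n\to\mathcal D$. Given losses $W_\theta:\mathcal D\to R_+$, its risk is
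$$R_n(\rho_n)=\sup_{\theta\in\Theta}E_{n,\theta}^{1/n}W_\theta^n(\rho_n).$$
The loss $W_\theta$ is *level compact* if $\{W_\theta\le a\}$ is compact for every $a<\sup W_\theta$. Such a function has closed sublevel sets, so it is Borel.

**Theorem 3.1 (Puhalskii and Spokoiny)** *Suppose that the experiments obey the LDP and that every $W_\theta$ is level compact. Then*
$$\liminf_n\inf_{\rho_n}R_n(\rho_n)\ge R^*:=\sup_{z\in R_+^\Theta}\inf_{r\in\mathcal D}\sup_{\theta\in\Theta}W_\theta(r)z_\theta\mathbf V_\Theta(z).\tag{3.1}$$
*Under the dominated LDP,*
$$R^*=\sup_{z\in R_+^\Theta}\inf_{r\in\mathcal D}\sup_{\theta\in\Theta}W_\theta(r)z_\theta V_\Theta(z),\tag{3.2}$$
*and under (Y) and (U),*
$$R^*=\sup_{y\in\mathcal Y}\inf_{r\in\mathcal D}\sup_{\theta\in\Theta}W_\theta(r)\mathfrak z_\theta(y)V(y).\tag{3.3}$$

**Proof** Put $w(x)=\inf_r\sup_\theta W_\theta(r)x_\theta\in[0,\infty]$. Since $w$ is nondecreasing, (2.3) shows that $R^*=\sup_Kw$.

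*The inequality.* Let $x\in K$ and $0<c<w(x)$. If there is no such pair, then $R^*=0$ and (3.1) is trivial.

The sets $\{r:W_\theta(r)x_\theta\le c\}$, $\theta\in\Theta$, have empty intersection. Discard those equal to $\mathcal D$. Each remaining set has $x_\theta>0$ and $c/x_\theta<\sup W_\theta$, so it is compact. Hence finitely many of them, indexed by $\Lambda$, have empty intersection. Thus every $r$ has $W_\theta(r)>c/x_\theta$ for some $\theta\in\Lambda$, and
$$\max_{\theta\in\Lambda}W_\theta(r)u_\theta\ \ge\ h(u):=c\min_{\theta\in\Lambda}\frac{u_\theta}{x_\theta}\qquad\text{for all }r\in\mathcal D,\ u\in R_+^\Lambda.\tag{3.4}$$
It follows that, for every decision $\rho_n$,
$$|\Lambda|\,R_n^n(\rho_n)\ \ge\ E_{n,\Lambda}\sum_{\theta\in\Lambda}W_\theta^n(\rho_n)\mathbf Z_{n,\theta;\Lambda}^n\ \ge\ E_{n,\Lambda}h^n(\mathbf Z_{n,\Lambda}).\tag{3.5}$$

Let $m=\|x_\Lambda\|$ and $0<t<c$. The open set $\{h>t/m\}$ contains $x_\Lambda/m$, and $\mathbf V_\Lambda(x_\Lambda/m)\ge m$ because $x\in K$. By (3.5), Markov's inequality and the LDP,
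$$\liminf_n\inf_{\rho_n}R_n(\rho_n)\ \ge\ \frac tm\,\liminf_nP_{n,\Lambda}^{1/n}\big(h(\mathbf Z_{n,\Lambda})>t/m\big)\ \ge\ t .$$
Taking the supremum over $t$, $c$ and $x$ proves (3.1).

*The explicit forms.* By Subsection 2.1, (3.2) is a special case of (3.3), which asserts that $\sup_Lw=\sup_Kw$. By (2.5) and the description of $K_\Lambda$ in (2.4), we have $L\subset K$. Hence $\sup_Lw\le\sup_Kw$.

Conversely, take $x$, $c$, $\Lambda$ and $h$ as above. Then $h\in\mathcal H_\Lambda$, and (3.4) gives $w(x')\ge h(x'_\Lambda)$ for every $x'\in R_+^\Theta$. By (2.5) and (2.4),
$$\sup_Lw\ \ge\ \sup_{x'\in L}h(x'_\Lambda)\ =\ M(h)\ \ge\ h(x_\Lambda)\ =\ c .$$
Taking the supremum over $c$ and $x$ gives $\sup_Lw\ge\sup_Kw$. □

**Remark 3.1** The last part of the proof uses nothing about $L$ except (2.5). So any function $V'\ge0$ with $\sup_zh(z_\Lambda)V'(z)=\sup_uh(u)\mathbf V_\Lambda(u)$, for all $\Lambda$ and $h\in\mathcal H_\Lambda$, may replace $\mathbf V_\Theta$ in (3.1) without changing $R^*$. The theorem therefore holds for every extension allowed by Lemma 2.5 of PS, and not only for the one constructed there.

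**Remark 3.2** Under (Y) and (U), and in particular under the dominated LDP, the LDP for the experiments need not be assumed. Indeed, (3.4) and (3.5) do not use $x\in K$. For $x\in L$, (2.5) gives $M(h)\ge c$, so the right-hand side of (3.3) is an asymptotic lower bound for the minimax risk.

In fact the LDP then holds automatically. By Bryc, 1990, probability measures $\mu_n$ on a compact metric space obey the LDP if $(\int f^nd\mu_n)^{1/n}$ converges for every positive continuous $f$. Given such an $f$ on $\{u\in R_+^\Lambda:1\le\|u\|\le|\Lambda|\}$, put $h(u)=\|u\|f(u/\|u\|)$ and $h(0)=0$. By (2.1), $(f-h)(\mathbf Z_{n,\Lambda})\to0$ uniformly. Hence $E_{n,\Lambda}^{1/n}f^n(\mathbf Z_{n,\Lambda})\to M(h)$ by Minkowski's inequality and (2.5).

## A Appendix

The proof above never uses the fact that $\mathbf V_\Theta$ extends the $\mathbf V_\Lambda$. For completeness we derive this too.

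**Lemma A.1** *If the experiments obey the LDP, then $\{x_\Lambda:x\in K\}=K_\Lambda$ for every $\Lambda$.*

**Proof** The value $M(h)$ does not change when $h$ is regarded as a function of more coordinates, since only the dominating measure changes. By (2.4), each $K_\Lambda$ is therefore compact and contains the restrictions of the points of $K_{\Lambda'}$ for $\Lambda'\supset\Lambda$.

Let $u\in S_\Lambda$ and $a=\mathbf V_\Lambda(u)>0$. The compact sets
$$\{x\in[0,1]^\Theta:\ x_{\Lambda'}\in K_{\Lambda'},\ h_{u,k}(x_\Lambda)\ge a\},\qquad\Lambda'\supset\Lambda,\ k\ge1,$$
decrease as $\Lambda'$ and $k$ increase. They are nonempty, because the maximum of $h_{u,k}$ over $K_{\Lambda'}$ is $M(h_{u,k})\ge a$. So they have a common point $x$, which lies in $K$. By (2.6), $x_\Lambda=\|x_\Lambda\|u$ and $\|x_\Lambda\|\ge a$. Since $tK\subset K$ for $0\le t\le1$, the restrictions of points of $K$ cover $K_\Lambda$. The opposite inclusion holds by definition. □

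With (2.3), the lemma gives, for $h\in\mathcal H_\Lambda$ and $u\in S_\Lambda$,
$$\sup_zh(z_\Lambda)\mathbf V_\Theta(z)=\sup_vh(v)\mathbf V_\Lambda(v),\qquad\mathbf V_\Lambda(u)=\sup_{z:\,z_\Lambda/\|z_\Lambda\|=u}\|z_\Lambda\|\mathbf V_\Theta(z),$$
and also $\sup\mathbf V_\Theta=1$. Since $K$ is closed, $\mathbf V_\Theta$ is upper semicontinuous on $S_\Theta$. This recovers Lemma 2.5 of PS.

**Remark A.1** That lemma states upper semicontinuity on all of $R_+^\Theta$. Its proof gives it on $S_\Theta$, and the larger claim can fail. For samples from $\mathcal N(\theta,1)$ with $\Theta=R$, the vectors $(e^{-(y-\theta)^2/2})_{\theta\in R}$ lie in $L\cap S_\Theta$, so $\mathbf V_\Theta=1$ at each of them. As $y\to\infty$ they tend to $0$, where $\mathbf V_\Theta=0$. Theorem 3.1 is not affected.
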